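# The Computational Price of Risk Awareness in Online Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference learning evaluates a risk-neutral policy at a cost that is polynomial in the number $d$ of features, with a degree that does not depend on the discount factor $\gamma$. Its recent extension to dynamic utility-based shortfall risk (UBSR) is guaranteed to converge only under a restriction on $\gamma$. We show that some restriction is necessary for any comparably efficient method. Suppose that the value function is exactly linear in the features and that one on-policy trajectory is observed. Then $O(d\log d)$ transitions suffice for any fixed accuracy. For the expectile of level $\tau$, however, the best polynomial-time algorithms need $d^{\alpha}$ transitions, where
$$1+\alpha\asymp 1+\frac{(2\tau-1)^2}{1-\gamma}$$
for $\tau$ bounded away from $0$ and $1$. The lower bound holds for all algorithms under the sparse learning parity with noise assumption, and it holds unconditionally for statistical-query algorithms. The exponent diverges as $\gamma\to1$ for every admissible nonlinear loss. Among law-invariant coherent risk measures, it is bounded only for the expectation and finite only for expectiles.

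## 1 Introduction

Much of reinforcement learning (RL) rests on the fact that evaluating a fixed policy is easy. Given one trajectory and $d$ features, temporal-difference (TD) learning converges for every discount factor (Tsitsiklis and Van Roy, 1997). A longer horizon slows it down, but does not change how its cost scales with $d$.

Decision-makers who care about adverse outcomes replace the expectation by a dynamic risk measure (Ruszczyński, 2010). Utility-based shortfall risk (UBSR) is especially well suited to learning, because its Bellman equation can be sampled from a single transition (Shen et al., 2014). Wang and Delage (2026) use this property to define UBSR-TD, a fully online algorithm with linear function approximation. They prove almost-sure convergence when $\gamma<\epsilon_1/L_1$, where $\epsilon_1$ and $L_1$ bound the slope of the loss. They leave open how far this condition can be relaxed.

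Conditions of this kind recur in robust and risk-averse RL (Tamar et al., 2014; Köse and Ruszczyński, 2021). Mandal et al. (2025) allow every discount factor, but their error bound depends on how nearly the features are closed under Bellman updates. It is therefore natural to ask whether, given features that merely represent the value function, some algorithm makes risk-aware evaluation as cheap as risk-neutral evaluation.

Earlier hardness results do not settle this question. The query lower bound of Weisz et al. (2022) and the computational lower bounds of Kane et al. (2022) and Golowich et al. (2024) concern control, where the learner must find the right actions. Here there are no actions, and the data come from the policy being evaluated.

We answer the question in the negative. Our contributions are as follows.

- **A tight computational–statistical gap.** About $d$ transitions always contain enough information. Efficient algorithms need $d^{\Theta(1/(1-\gamma))}$ transitions as $\gamma\to1$, for every nonlinear convex or concave loss with slopes in $[\epsilon_1,L_1]$. We also determine how the exponent depends on the risk level (Theorems 1 and 2). To our knowledge, this is the first such gap for on-policy evaluation with exactly linear values.
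- **A dichotomy for UBSR.** Among all the losses admitted by Wang and Delage, the exponent stays bounded as $\gamma\to1$ only for linear ones (Theorem 1).
- **A classification of coherent risk measures.** The exponent is bounded for the expectation, of order $1/(1-\gamma)$ for the other expectiles, and infinite otherwise (Corollary 1).

Each computational lower bound is proved in two forms. One is unconditional and concerns statistical queries. The other covers all polynomial-time algorithms under a standard average-case assumption.

Section 2 sets up the problem, and Section 3 constructs the hard instances. Section 4 states the main theorem. Section 5 gives extensions, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

*Notations:* We write $[m]=\{1,\dots,m\}$ and $H=1/(1-\gamma)$. For $y\in\{\pm1\}^K$ and $S\subseteq[K]$, let $y_S=\prod_{i\in S}y_i$. A function on the cube has Fourier expansion $h=\sum_S\hat h(S)y_S$, and $\|\hat h\|_1=\sum_S|\hat h(S)|$. Norms of functions on the cube refer to the uniform distribution.

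### 2.1 Risk Measures

The UBSR of a bounded random variable $Y$ is the number $v$ satisfying $\mathbb E[\ell(Y-v)]=0$. We impose the same conditions on the loss $\ell$ as Wang and Delage (2026).

**Assumption 1.** We have $\ell(0)=0$, and all difference quotients of $\ell$ lie in $[\epsilon_1,L_1]$, where $\epsilon_1>0$.

**Assumption 2.** On each of the half-lines $(-\infty,0)$ and $[0,\infty)$, the loss is convex or concave.

The slope of $\ell$ then has limits $a_\pm$ at $\pm\infty$. Taking the best constants in Assumption 1, we measure nonlinearity by
$$\sigma=\frac{|a_+-a_-|}{a_++a_-},\qquad \bar\sigma=\frac{L_1-\epsilon_1}{L_1+\epsilon_1}.$$
The two agree when $\ell$ is convex or concave. For the expectile loss $\ell(t)=\tau t^+-(1-\tau)t^-$, both equal $|2\tau-1|$.

### 2.2 Risk-aware MDPs

A fixed policy induces a finite, irreducible, aperiodic Markov chain with stationary law $q$. From state $X$, the chain draws a bounded cost $C$ and a next state $X'$. For a function $W$ on the states, put $\delta_W=C+\gamma W(X')-W(X)$. The value function $V$ is the unique solution of
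$$\mathbb E[\ell(\delta_V)\mid X=x]=0\quad\text{for all }x. \tag{1}$$

We will use the comparison principle
$$\mathbb E[\ell(\delta_W)\mid X=x]\le0\ \text{ for all }x\quad\Longrightarrow\quad V\le W. \tag{2}$$
Indeed, at a positive maximum of $V-W$ we would have $\delta_V<\delta_W$, contradicting (1). In particular, $|C|\le B$ gives $|V|\le BH$.

Random costs are only a convenience. If $C$ takes finitely many values, append the last cost $c$ to the state and charge the state cost $c/\gamma$. The value becomes $V(x)+c/\gamma$, which needs one more feature. Our UBSR lower bounds therefore also hold for deterministic state costs.

Multiplying $\ell$ by a positive constant does not change $V$. Replacing $(\ell,C)$ by $(-\ell(-\,\cdot),-C)$ replaces $V$ by $-V$. Unless stated otherwise, we thus normalize $a_\pm=1\pm\sigma$.

### 2.3 Complexity of Policy Evaluation with Function Approximation

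For $B\ge1$, let $\mathcal M(d,B)$ be the class of models with mixing time at most $B$, costs $|C|\le B$, and features $\phi(x)\in[-1,1]^d$ such that
$$V(x)=\phi(x)^\top\theta^*\quad\text{for some }\theta^*\in[-B,B]^d .$$
The number of states is unrestricted. The learner observes features and costs along one trajectory. It must estimate $\sum_xq(x)V(x)$ within $\varepsilon$, with probability at least $2/3$. Our lower bounds hold for this weak task even if the states are revealed, and our algorithms estimate the whole function $V$.

We also consider *statistical queries* (Kearns, 1998). A query is a $[-1,1]$-valued function of a stationary trajectory segment with at most $d^{1/8}$ transitions. An oracle returns its expectation up to a tolerance $\vartheta$, which corresponds to averaging about $\vartheta^{-2}$ samples. This model covers batch TD, Newton and gradient methods, including those that train neural networks.

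**Definition 1.** The exponent $\alpha_{\rm stat}(\ell,\gamma)$ is the infimum of all $\alpha\ge0$ such that, for every $B$ and $\varepsilon$, some algorithm solves the task on $\mathcal M(d,B)$ with $O(d^\alpha)$ transitions. The exponent $\alpha_{\rm poly}$ is defined in the same way for algorithms whose running time is polynomial in $d$. The exponent $\alpha_{\rm SQ}$ is defined for algorithms that make polynomially many statistical queries of tolerance $\Omega(d^{-\alpha/2})$.

The implied constants and polynomials may depend on $\ell,\gamma,B,\varepsilon$. Algorithms may evaluate $\ell$ and use finitely many fixed real constants. Inverse-polynomial precision suffices throughout, so we suppress rounding.

## 3 Hard Instances for Dynamic UBSR

We first construct a false solution of the Bellman equation, whose residual is invisible to low-degree polynomials. We then make it the true solution by changing the costs in a way that efficient algorithms cannot detect.

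Let $y\in\{\pm1\}^K$ have mean $u=K^{-1}\sum_iy_i$. For $H\ge4$, set
$$K=\lceil H\rceil,\qquad \mu=\frac{K}{4\gamma H},\qquad U(u)=H\Big(\mu u^2+\frac1K\Big),\qquad z(u)=u-\mu u^2 . \tag{3}$$
Then $\mu\in[1/4,1/2)$, $\gamma U\ge3/5$, and $z$ is strictly increasing on $[-1,1]$.

Flip one uniformly chosen coordinate of $y$. The new mean is $u'=u\pm2/K$ with probability $(1\mp u)/2$, and direct expansion gives $\gamma U(u')-U(u)=z(\pm u)$. Suppose that the step has an independent cost $C$, and put $G(t)=\mathbb E[\ell(C+t)]$. The Bellman residual of $U$ is then
$$\mathcal RG(u):=\frac{1-u}2G(z(u))+\frac{1+u}2G(z(-u)).$$
For any constant $a$ and any even function $g$, on any interval symmetric about zero,
$$G(z(u))=a(u+u^2)+g(u)\quad\Longrightarrow\quad\mathcal RG=g. \tag{4}$$

A linear loss makes $G$ affine. A nonlinear loss lets us choose the law of $C$ so that (4) holds with $g=0$ for $|u|\lesssim\sigma$. The risk premium then cancels the drift of the walk exactly. Thus $U$ satisfies (1) outside a set of probability $e^{-\Omega(\sigma^2H)}$, although the true value function is constant.

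We need a robust form of this phenomenon. Fix any $K$ and any even quadratic $U(u)$. A *move law* $\nu$ is a finitely supported law of a pair $(C,j)$: pay $C$, and flip a uniformly random set of $j$ coordinates. Its residual
$$r_\nu(u)=\mathbb E[\ell(C+\gamma U(u')-U(u))\mid u]$$
is even in $u$ and affine in $\nu$. Let $\mathcal P_k$ be the space of even polynomials in $u$ of degree less than $k$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_k$.

**Definition 2.** An even integer $k\ge4$ is *hidden* for $(\ell,\gamma)$ if there exist $K\ge k$, an even quadratic $U$, a number $0\le v_0<\gamma\min U$, and finitely many move laws $\nu_i$ such that:

(a) $\mathbb E_{\nu_i}[\ell(C-v_0/H)]\le0$ for every $i$;

(b) the convex hull of the vectors $\Pi r_{\nu_i}$ contains a neighborhood of $0$ in $\mathcal P_k$.

Rescaling $C$, $U$ and $v_0$ shows that this property is unchanged if $\ell$ is replaced by $\ell_\lambda(t)=\ell(\lambda t)/\lambda$, for any $\lambda>0$.

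**Lemma 1.** There is an absolute constant $c_0>0$ such that every even $k$ with $4\le k\le c_0\sigma^2H$ is hidden.

**Lemma 2.** If $\ell$ is nonlinear and $\sigma=0$, then each even $k\ge4$ is hidden for all $\gamma$ sufficiently close to $1$.

We now define the instances. Let $m\ge K$. The states are a restart state $o$ and all pairs $(I,w)$, where $I$ is a $K$-tuple of distinct elements of $[m]$ and $w\in\{\pm1\}^K$.

- From $o$, move at zero cost to a uniformly random pair $(I,w)$.
- From $(I,w)$, with probability $1-\pi$, apply a move law $\nu$ to $w$.
- With the remaining probability $\pi$, return to $o$ and pay $c_b$, where $b\in\{+1,-1\}$ is a random label.

In the *null model* $M_0$, the label is a fair sign. In the *planted model* $M_s$, where $s\in\{\pm1\}^m$, its mean is $h(y)$ with $y_i=w_is_{I_i}$.

All these models have the same $d=\binom m2+2$ features. Two are the indicators of $o$ and of its complement. The feature indexed by a pair of elements of $[m]$ equals $w_iw_j$ if that pair is $\{I_i,I_j\}$, and equals zero otherwise. The features are orthogonal under $q$.

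**Lemma 3.** Suppose that $k$ is hidden. Then there exist $K,\nu,\pi,c_\pm,h,B$ and $\varepsilon>0$, all independent of $m$, such that:

(i) $\hat h$ is supported on sets of even size at least $k$, and $\|\hat h\|_1\le2^{-K}$;

(ii) $M_0$ and all the models $M_s$ belong to $\mathcal M(d,B)$;

(iii) at every state, $V\le v_0$ in $M_0$ and $V\ge v_0+3\varepsilon$ in $M_s$.

**Remark 1.** Value functions that are low-degree polynomials in the distance to a secret vertex appear in Weisz et al. (2022) and Kane et al. (2022). There, an optimal policy walks toward the secret. Our walk is independent of the secret, and the cancellation (4) takes the place of control. The proof of Lemma 1 also uses a polynomial correction on an interval to match moments, as in Diakonikolas et al. (2017).

## 4 Complexity of Online Policy Evaluation

By Lemma 3, an accurate evaluation algorithm distinguishes $M_s$ from $M_0$. Statistical queries cannot do so efficiently.

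**Lemma 4.** On the instances of Lemma 3, for large $m$, an algorithm using queries of tolerance at least $m^{-k/16}$ needs at least $e^{\sqrt m/4}/6$ queries. Hence $\alpha_{\rm SQ}\ge k/16$.

For general algorithms we use sparse learning parity with noise (LPN), also called noisy XOR. A *$t$-sparse sample* is a pair $(T,b)$, where $T$ is a uniformly random $t$-subset of $[m]$. In the null case, $b$ is a fair sign. In the planted case, a uniform secret $s$ is drawn once, and independently in each sample $b=s_T$ with probability $3/4$ and $b=-s_T$ otherwise.

**Assumption 3 (sparse LPN).** For every fixed $t\ge8$, no algorithm running in time polynomial in $m$ distinguishes the two cases with constant advantage from $m^{t/4}$ samples.

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $m^{t/2}$ samples, so this version is conservative. See Bangachev et al. (2024) for the supporting evidence.

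**Lemma 5.** Under Assumption 3, if $k$ is hidden, then $\alpha_{\rm poly}\ge\frac12\lfloor k/128\rfloor$.

The next two lemmas show that these bounds have the right order.

**Lemma 6.** Let $p\ge2$ be even. Suppose that $p\ge2\bar\sigma^2H/(1-\bar\sigma)$ or that $\gamma^p<\epsilon_1/L_1$. Then there is $c_1=c_1(\ell,\gamma,p)>0$ such that, for every $W$ and for $X\sim q$,
$$\mathbb E\big[(V(X)-W(X))^{p-1}\,\ell(\delta_W)\big]\ge c_1\,\mathbb E\big[(V(X)-W(X))^p\big]. \tag{5}$$

**Lemma 7.** For $p$ as in Lemma 6, we have $\alpha_{\rm poly},\alpha_{\rm SQ}\le2(p-1)$. Without a constraint on running time, $O(d\log d)$ transitions suffice.

The efficient algorithm runs a TD recursion on tensor powers of the features. For $p=2$ it is a clipped and projected form of UBSR-TD. It predicts by finding a root of a polynomial, an idea borrowed from defensive forecasting (Vovk et al., 2005). For earlier uses of $L^p$ norms with Bellman operators, see Munos (2007) and Yang et al. (2026).

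We can now state the main result.

**Theorem 1.** Let $\ell$ satisfy Assumptions 1 and 2, and let $\gamma\in(0,1)$. Then $\alpha_{\rm stat}\le1$. Let $\alpha$ denote either $\alpha_{\rm SQ}$ or, under Assumption 3, $\alpha_{\rm poly}$. There is an absolute constant $c>0$ such that
$$\frac{c\,\sigma^2}{1-\gamma}-1\ \le\ \alpha\ \le\ \frac{4\bar\sigma^2}{(1-\bar\sigma)(1-\gamma)}+2 .$$
Moreover, $\alpha\to\infty$ as $\gamma\to1$ if and only if $\ell$ is nonlinear.

Reading a transition takes time, so the lower bound also applies to running time. Under Assumption 3, no nonlinear loss admits an algorithm with running time $f(\gamma,B,\varepsilon)\,d^{O(1)}$, however fast $f$ grows. This includes methods based on eligibility traces, second-order updates, replay buffers or nonlinear critics.

**Example 1.** For expectiles with $\tau$ in a compact subset of $(0,1)$, Theorem 1 gives
$$1+\alpha\asymp1+\frac{(2\tau-1)^2}{1-\gamma}.$$
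The condition of Wang and Delage is $|2\tau-1|<(1-\gamma)/(1+\gamma)$. An algorithm with a bounded exponent exists on the larger range $|2\tau-1|=O(\sqrt{1-\gamma})$, and this order cannot be improved.

## 5 Extensions

### 5.1 Strong Risk Aversion

The gap does not require a long horizon. Here and below, $\alpha$ has the same meaning as in Theorem 1.

**Theorem 2.** Fix any $\gamma\in(0,1)$. For the expectile, $\alpha=\Theta\big(\log\frac1{1-\tau}\big)$ as $\tau\to1$, with constants depending only on $\gamma$.

### 5.2 Coherent Risk Measures

For a law-invariant monetary risk measure $\rho$, the value function solves $V(x)=\rho(C+\gamma V(X')\mid X=x)$. Definition 1 applies unchanged. We say that $\rho$ has *convex level sets* if every mixture of two laws of equal risk has that same risk. The following lemma is a form of the double-sampling obstacle (Baird, 1995).

**Lemma 8.** If $\rho$ does not have convex level sets, or if $\rho$ is the essential supremum, then all three exponents are infinite.

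A law-invariant coherent risk measure on bounded laws that has convex level sets is either an expectile with $\tau\in[1/2,1)$ or the essential supremum (Delbaen et al., 2016; see also Ziegel, 2016). Combining this fact with Theorem 1 and Lemma 8 gives a complete classification.

**Corollary 1.** Every law-invariant coherent risk measure falls in exactly one row of the following table.

| Risk measure | $\alpha_{\rm stat}$ | $\alpha$ as $\gamma\to1$ |
|---|---|---|
| Expectation | at most $1$ | bounded |
| Expectile with $1/2<\tau<1$ | at most $1$ | $\Theta(1/(1-\gamma))$ |
| Any other | $\infty$ | $\infty$ |

## 6 Conclusions

Applying a nonlinear loss to the TD error changes the complexity of policy evaluation. The number of samples needed in principle stays nearly linear in $d$. For efficient algorithms, the horizon moves into the exponent of $d$. A guarantee of fixed polynomial degree for all discount factors must therefore use more than linear realizability and one trajectory.

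Our results are worst-case, and we have not optimized the constants. The bounds on $\alpha_{\rm poly}$ from below depend on Assumption 3. We have not determined the exponent when $\tau$ and $\gamma$ tend to $1$ together. The entropic loss violates Assumption 1 and is not covered, although its linearly truncated versions are.

# Appendices

## A Omitted Proofs in Section 3

The letter $A$ denotes absolute constants that may change from line to line.

The sum $e_j=\sum_{|S|=j}y_S$ is a polynomial in $u$, determined by
$$\sum_je_j(u)t^j=\prod_i(1+ty_i)=(1-t^2)^{K/2}\exp(Ku\operatorname{artanh}t).$$
The last expression defines these polynomials for complex $u$ as well. Cauchy's estimate on the circle $|t|=\varrho$ gives
$$|e_j(u)|\le\varrho^{-j}\exp\big(K\varrho^2/2+2K|u|\varrho\big),\qquad u\in\mathbb C,\quad 0<\varrho\le\tfrac12. \tag{6}$$
The functions $\binom Kj^{-1/2}e_j$, for even $j<k$, form an orthonormal basis $\mathcal B$ of $\mathcal P_k$.

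We first show that the low-degree part of any residual can be reproduced by a smooth function supported near $u=0$.

**Lemma 9.** Let $0<\zeta\le1/4$, $R^2=\zeta^2K$ and $4\le k\le10^{-4}R^2$. There is a linear map $\mathcal E$ from even functions of $u$ to smooth even functions with compact support in $(-\zeta,\zeta)$ such that
$$\Pi\mathcal Er=\Pi r,\qquad \sup|(\mathcal Er)^{(i)}|\le A\,\zeta^{-i}e^{R^2/16}\|r\|_2\quad(i=0,1,2).$$

*Proof.* Fix a smooth even function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and with compact support in $(-1,1)$. Put $\chi(u)=\chi_0(u/\zeta)$.

Hoeffding's inequality gives $\mathbb P(|u|>\zeta/2)\le2e^{-R^2/8}$. Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\|P\|_4\le3^{k/2}\|P\|_2$ for polynomials of degree at most $k$ on the cube. By Cauchy–Schwarz, every $P\in\mathcal P_k$ satisfies
$$\mathbb E[\chi P^2]\ge\big(1-\sqrt2\,3^ke^{-R^2/16}\big)\|P\|_2^2\ge\tfrac12\|P\|_2^2 .$$
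Hence there is a unique $P\in\mathcal P_k$ with $\Pi(\chi P)=\Pi r$, and $\|P\|_2\le2\|r\|_2$. Set $\mathcal Er=\chi P$.

Apply (6) with $\varrho=\sqrt{k/K}$, and use $\binom Kj\ge(K/k)^j$. On the complex disc $|u|\le2\zeta$, each element of $\mathcal B$ is at most $e^{k/2+4R\sqrt k}\le e^{0.041R^2}$ in modulus. On that disc, therefore,
$$|P|\le2\sqrt k\,e^{0.041R^2}\|r\|_2\le Ae^{R^2/16}\|r\|_2 .$$
Cauchy's estimates and the product rule give the derivative bounds. ∎

**Proof of Lemma 1.** Use the parameters (3), single flips, and $v_0=1/5$. Put $\zeta=\sigma/8$, so that $R^2=\zeta^2K\ge\sigma^2H/64\ge k/(64c_0)$. By taking $c_0$ small, we ensure that $H\ge4$, that Lemma 9 applies, and that $R$ exceeds any given absolute constant.

*Step 1: cancel the residual near zero.* Define $G_0(z(u))=u+u^2$ for $|u|\le\zeta$. Its slope $(1+2u)/(1-2\mu u)$ is strictly increasing, and differs from $1$ by at most $3\zeta/(1-\zeta)<\sigma/2$. Extend $G_0$ to a strictly convex $C^1$ function on $[-2,2]$ with $|G_0'-1|\le\sigma/2$.

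By (4), the residual $r_0=\mathcal RG_0$ vanishes for $|u|\le\zeta$. The identity function has residual $-(1+\mu)u^2$, and $|G_0(t)-t|\le\sigma|t|/2$. For $|u|>\zeta$ we thus have
$$|r_0(u)|\le\tfrac32u^2+\tfrac34\sigma|u|\le8u^2 .$$
It follows that
$$\|r_0\|_2\le8\,(\mathbb Eu^8)^{1/4}\,\mathbb P(|u|>\zeta)^{1/4}\le AK^{-1}e^{-R^2/8}.$$

*Step 2: cancel the low-degree part.* Let $g=-\mathcal Er_0$. Since $K^{-1}\le\zeta^2$ and $R$ is large, Lemma 9 gives
$$|g|\le\frac1{20K},\qquad |g'|\le\frac12,\qquad |g''|\le1 .$$
Set $G^*=G_0+g\circ z^{-1}$, where the second term is extended by zero.

For $|u|\le\zeta$, the slope of $G^*$ at $z(u)$ is $(1+2u+g'(u))/(1-2\mu u)$. The numerator is positive and increasing, and the denominator is positive and decreasing. Near and beyond the two ends of this range, $G^*=G_0$. Hence $G^*$ is strictly convex, with slopes in $[1-\sigma/2,1+\sigma/2]$. Moreover,
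$$\Pi\mathcal RG^*=\Pi(r_0+g)=0,\qquad G^*\Big(-\frac1{5H}\Big)\le g(0)-\frac1{10H}<0 .$$

Let $Z=\{z_1<\dots<z_n\}\subset(-2,2)$ consist of $-1/(5H)$ and all values of $z(u)$ on the cube. For small $\iota>0$, consider the finitely many functions
$$F=G^*\pm\iota\,(\mathcal EQ)\circ z^{-1},\qquad Q\in\mathcal B .$$
They satisfy $\Pi\mathcal RF=\pm\iota Q$ and $F(-1/(5H))<0$. Their successive chord slopes on $Z$ satisfy
$$1-\sigma<s_1<\dots<s_{n-1}<1+\sigma .$$

*Step 3: realize each $F$ by a cost law.* Let $\ell_\infty(t)=t+\sigma|t|$. Give the cost $C$

- mass $(s_i-s_{i-1})/(2\sigma)$ at $-z_i$, for $1<i<n$;
- mass $(s_1-1+\sigma)/(2\sigma)$ at a point of $[2,\infty)$;
- mass $(1+\sigma-s_{n-1})/(2\sigma)$ at a point of $(-\infty,-2]$.

These masses are positive and sum to $1$. The function $t\mapsto\mathbb E[\ell_\infty(C+t)]$ has slope $s_i$ on $(z_i,z_{i+1})$, so it differs from $F$ by a constant on $Z$. Moving one of the two outer atoms outward changes this constant by any desired amount, because $1\pm\sigma>0$. We may therefore make the constant zero.

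These cost laws satisfy Definition 2 for $\ell_\infty$, with strict inequality in (a). Both conditions then survive small perturbations of finitely many values of the loss. Since $\ell_\lambda\to\ell_\infty$ pointwise, they hold for $\ell_\lambda$ when $\lambda$ is large. ∎

**Proof of Lemma 2.** Convolve $\ell$ with a smooth, compactly supported probability density, chosen so that the result $f$ is not affine. At $\pm\infty$ we have $f'\to1$, and $f^{(j)}\to0$ for $j\ge2$. A nonzero exponential polynomial cannot tend to zero at both infinities. Hence $f''$ satisfies no nontrivial homogeneous linear differential equation with constant coefficients.

Let $\mathcal J$ be the convex hull of the vectors $(f^{(j)}(c))_{0\le j<k}$, $c\in\mathbb R$. It has nonempty interior. Otherwise some nontrivial combination $\sum_j\beta_jf^{(j)}$ would be constant, and differentiating twice would give such an equation.

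We claim that the interior of $\mathcal J$ contains a point $(0,a,0,\dots,0)$. If not, separation gives $\beta\ne0$ with $\beta_1=0$ and $\sum_j\beta_jf^{(j)}\ge0$ everywhere. Since $f$ is unbounded in both directions and its derivatives are bounded, $\beta_0=0$. Then $\sum_{j\ge2}\beta_jf^{(j-1)}$ is nondecreasing and tends to $\beta_2$ at both ends. Its derivative therefore vanishes, which is again a forbidden equation.

Choose finitely many points $c_i$ whose vectors already have $(0,a,0,\dots,0)$ in the interior of their convex hull. For convex weights $\omega_i$, the function
$$G(t)=\lambda^{-1}\sum_i\omega_if(c_i+\lambda t)$$
has the form $\mathbb E[\ell_\lambda(C+t)]$, and $G^{(j)}(0)=\lambda^{j-1}\sum_i\omega_if^{(j)}(c_i)$.

Use (3), single flips and $v_0=1/5$. For $P\in\mathcal P_k$, define $F_P$ near zero by $F_P(z(u))=a(u+u^2)+P(u)$. The vector $(\lambda^{1-j}F_0^{(j)}(0))_{j<k}$ tends to $(0,a,0,\dots,0)$ as $\lambda\to\infty$, uniformly in $\mu\in[1/4,1/2]$. Fix a large $\lambda$, independent of $\gamma$. Whenever the coefficients of $P$ are sufficiently small, some choice of weights gives a function $G_P$ with the same derivatives at zero as $F_P$ through order $k-1$. Taylor's theorem and (4) yield
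$$\mathcal RG_P=P+O(|u|^k),\qquad\text{so}\qquad\|\Pi\mathcal RG_P-P\|_2=O(K^{-k/2}),$$
with constants independent of $\gamma$.

Take $P=\pm K^{-(k-1)/2}Q$ with $Q\in\mathcal B$. The moments of $\sqrt K u$ converge to Gaussian moments, so the coefficient of $u^j$ in $Q$ is $O(K^{j/2})$. As $j\le k-2$, all coefficients of $P$ tend to zero as $\gamma\to1$. The error above is $o(\|P\|_2)$, which proves (b). Also,
$$G_P\Big(-\frac1{5H}\Big)\le P(0)-\frac{\epsilon_1}{5H}<0,$$
since $P(0)=O(K^{-3/2})$. This proves (a). Only finitely many values of each $G_P$ matter, so Carathéodory's theorem lets us take the cost laws finitely supported. ∎

**Proof of Lemma 3.** Take $K,U,v_0$ and $\nu_i$ from Definition 2. Let $v_*$ be the UBSR of $\gamma U(u)$ for uniform $y$, so that $v_*\ge\gamma\min U$. We will arrange that the planted value function is
$$V(o)=v_*,\qquad V(I,w)=U(u),\qquad u=\frac1K\sum_iw_is_{I_i}. \tag{7}$$
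Equation (1) holds at $o$ by the choice of $v_*$.

Choose $\beta>0$ so that $\|\hat r_{\nu_i}\|_1<2^{-K}\beta$ for every $i$. Define $c_\pm$ by $\ell(c_\pm)=\pm\beta/\pi$, and put
$$\Delta_\pm(u)=\ell(c_\pm+\gamma v_*-U(u))-\ell(c_\pm).$$
By Assumption 1, these functions are bounded uniformly in $\pi$. At $(I,w)$, equation (1) reads
$$(1-\pi)r_\nu+\pi\frac{\Delta_++\Delta_-}2+h\Big(\beta+\pi\frac{\Delta_+-\Delta_-}2\Big)=0 .$$

For small $\pi$, this equation defines an even function $h=h_\nu$ of $u$. It is affine in $\nu$, and $h_{\nu_i}\to-r_{\nu_i}/\beta$ as $\pi\to0$. Fix $\pi$ so small that $\|\hat h_{\nu_i}\|_1\le2^{-K}$ for all $i$ and, using (b), the convex hull of the $\Pi h_{\nu_i}$ contains zero. Choose a mixture $\nu$ of the $\nu_i$ with $\Pi h_\nu=0$. Then $|h|<1$, so the planted models are well defined, and (7) holds. Since $h$ is symmetric and even, $\Pi h=0$ gives (i).

In the null model, the constant $W=v_0$ satisfies the hypothesis of (2). This follows from (a), from $\ell(c_+)+\ell(c_-)=0$, and from $v_0\ge0$. Thus (iii) holds with $3\varepsilon=\gamma\min U-v_0$.

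The null value function is constant off $o$, since it is the value function of the two-state chain obtained by merging those states. Expanding the square in (7) represents the planted value function with coefficients bounded independently of $m$. The chain is irreducible and aperiodic. From every state it is at $o$ after two steps with probability at least $\pi(1-\pi)$, which bounds its mixing time. This proves (ii). ∎

## B Omitted Proofs in Section 4

**Proof of Lemma 4.** We use a correlation argument of the kind developed for planted constraint satisfaction problems by Feldman et al. (2018).

Consider a stationary segment with $L\le d^{1/8}\le m^{1/4}$ transitions. The likelihood ratio of $M_s$ with respect to $M_0$ is $\mathcal L_s=\prod(1+b\,h(y))$, where the product runs over the returns to $o$. Given the return times, the states from which these returns occur are independent and uniform. Therefore
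$$\mathbb E_0[\mathcal L_s\mathcal L_{s'}]\le(1+|\Gamma|)^L,\qquad \Gamma=\sum_S\hat h(S)^2\,\mathbb E_I\prod_{i\in S}s_{I_i}s'_{I_i}.$$
We always have $|\Gamma|\le1$.

Put $\bar u=m^{-1}\sum_is_is_i'$. For $|S|=j$, the last expectation equals $e_j(\bar u)/\binom mj$, where $e_j$ now refers to the $m$-dimensional cube. If $|\bar u|\le m^{-1/4}$, then (6) with $\varrho=m^{-3/4}$ gives $|e_j(\bar u)|\le e^3m^{3j/4}$. By Lemma 3(i), $|\Gamma|=O(m^{-k/4})$ in this case.

Let $\mathcal S$ be a set of secrets of density at least $e^{-\sqrt m/4}$. For independent uniform $s,s'\in\mathcal S$, Hoeffding's inequality gives $\mathbb P(|\bar u|>m^{-1/4})\le2e^{-\sqrt m/4}$. Hence, for large $m$,
$$\mathbb E_0\big[(\mathbb E_{s\in\mathcal S}\mathcal L_s-1)^2\big]\le O(m^{(1-k)/4})+2^{L+1}e^{-\sqrt m/4}<m^{-k/8}.$$
By Cauchy–Schwarz, no query $\psi$ can satisfy $\mathbb E_s\psi-\mathbb E_0\psi>m^{-k/16}$ throughout $\mathcal S$. The same holds for $-\psi$. The null expectation is therefore a valid answer for all but a fraction $2e^{-\sqrt m/4}$ of the secrets.

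Let the oracle return the null expectation whenever it is valid. After $n$ queries, the transcripts under $M_0$ and under a random $M_s$ differ with probability at most $2ne^{-\sqrt m/4}$. By Lemma 3(iii), success requires this probability to be at least $1/3$. Finally, $d^{-\alpha/2}\ge m^{-\alpha}$, which gives the bound on $\alpha_{\rm SQ}$. ∎

**Proof of Lemma 5.** We may assume that $t=8\lfloor k/128\rfloor$ is positive. Note that $16t\le k$.

*Step 1: change the sparsity.* Let $j$ be even with $k\le j\le K$. We convert $t$-sparse samples into a pair $(T,b')$ in which $T$ is a uniform $j$-set. In the planted case it will satisfy $\mathbb E[b'\mid T,s]=2^{-K}s_T$, and in the null case $b'$ will be fair.

Put $D=\lceil j/(2t)\rceil\ge8$. Since $0\le Dt-j/2<t$, we can write $Dt-j/2=i_1+\dots+i_D$ with integers $0\le i_l\le t/8$. For each $l$, draw one sample. Then draw further samples until one meets it in exactly $i_l$ elements. This takes $O(m^{t/8})$ draws in expectation, and the symmetric difference of the two sets has size $2(t-i_l)$.

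If the $D$ symmetric differences are not disjoint, start again; this has probability $o(1)$. Otherwise their union $T$ has size $j$. The procedure is invariant under permutations of $[m]$ and never inspects labels. Hence $T$ is uniform, and in the planted case the product of the $2D\le K$ retained labels has mean $2^{-2D}s_T$. Multiplying this product by an independent sign of mean $2^{2D-K}$ gives $b'$.

*Step 2: simulate an excursion from $o$.* Choose $S\subseteq[K]$ with probability $2^K|\hat h(S)|$. With the remaining probability, simulate an excursion of $M_0$.

If $S$ was chosen, obtain $(T,b')$ with $|T|=|S|$ from Step 1. Place the elements of $T$ in random order at the positions $S$ of $I$. Fill the other positions uniformly without repetition. Simulate the walk of $w$ and its costs, which do not depend on the secret. When the excursion ends, use the label
$$b=\operatorname{sgn}(\hat h(S))\,w_S\,b' .$$
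The tuple $I$ and the walk are independent of the choice of $S$. Given the tuple and the walk, the planted mean of $b$ is therefore $\sum_S\hat h(S)y_S=h(y)$. In the null case $b$ is fair. Concatenating independent excursions simulates $M_s$ or $M_0$ exactly.

*Step 3: distinguish.* Suppose that $\alpha_{\rm poly}<t/16$. Since $d\le m^2$, some polynomial-time algorithm attains accuracy $\varepsilon$ on $\mathcal M(d,B)$ with $o(m^{t/8})$ transitions. Simulating its input uses $o(m^{t/4})$ samples in expectation. A budget of $m^{t/4}$ samples is thus exceeded with probability $o(1)$. Comparing the output with $v_0+3\varepsilon/2$ distinguishes the two cases with advantage $1/3-o(1)$. This contradicts Assumption 3. ∎

**Proof of Lemma 6.** Write $f=(V-W)(X)$ and $f'=(V-W)(X')$. These variables have the same law. We have $\ell(\delta_W)-\ell(\delta_V)=\xi(f-\gamma f')$ for some random $\xi\in[\epsilon_1,L_1]$. By (1), the left side of (5) equals $\mathbb E[\xi f^{p-1}(f-\gamma f')]$.

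Convexity gives $f^{p-1}(f-\gamma f')\ge(f^p-\gamma^pf'^p)/p$. Under the second condition, we may thus take $c_1=(\epsilon_1-L_1\gamma^p)/p$.

For the first condition, let $Y=|f|^{p/2}$ and $Y'=|f'|^{p/2}$. The weighted AM–GM inequality gives $|f|^{p-1}|f'|\le(1-\frac2p)Y^2+\frac2pYY'$. Hence
$$f^{p-1}(f-\gamma f')\ge\frac{Y^2}H+\frac{2\gamma}pY(Y-Y').$$
Put $\bar\xi=(L_1+\epsilon_1)/2=\epsilon_1/(1-\bar\sigma)$ and $\Delta=\|Y-Y'\|_2$. Stationarity gives $\mathbb E[Y(Y-Y')]=\Delta^2/2$. Since $|\xi-\bar\xi|\le\bar\sigma\bar\xi$,
$$\mathbb E[\xi Y(Y-Y')]\ge\bar\xi\Big(\frac{\Delta^2}2-\bar\sigma\|Y\|_2\Delta\Big)\ge-\frac{\bar\xi\bar\sigma^2}2\|Y\|_2^2 .$$
Thus (5) holds with the constant $\epsilon_1/H-\bar\xi\bar\sigma^2/p\ge\epsilon_1/(2H)$. ∎

**Proof of Lemma 7.** Fix a small $\iota>0$ and put $\bar V=BH$. In terms written $O(\iota)$, the constants depend only on $\ell,\gamma,B,p$.

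Discard $O(B\log(1/\iota))$ transitions between those that are used. Given the past, each retained transition is then within $\iota$ of a stationary one in total variation. It suffices to find $W$ with $|W|\le\bar V$ and $\mathbb E_q[(V-W)^p]=O(\iota)$, with probability at least $0.9$. For small $\iota$, averaging $W$ over a constant number of further retained states, or making one query, completes the task.

*Unrestricted computation.* Let $\mathcal F$ consist of the functions $\phi^\top\theta$, clipped to $[-\bar V,\bar V]$, where $\theta$ ranges over a grid of mesh $\iota/d$ in $[-B,B]^d$. Then $\log|\mathcal F|=O(d\log d)$, and some member of $\mathcal F$ is uniformly within $\iota$ of $V$. Define
$$\Psi(W,W')=\mathbb E[(W'(X)-W(X))^{p-1}\ell(\delta_W)].$$
By Azuma's inequality and a union bound, $O(d\log d)$ transitions estimate $\Psi$ within $O(\iota)$ on all of $\mathcal F^2$, with probability at least $0.9$.

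Choose $W\in\mathcal F$ to minimize the maximum of these estimates over $W'$. The function $\Psi$ is Lipschitz in the supremum norm on the relevant bounded set, and $\Psi(V,\cdot)=0$. Hence $\Psi(W,V)\le O(\iota)$, and (5) applies.

*Polynomial time.* Define vectors with $O(d^{p-1})$ coordinates by
$$\Theta^*=\big((\theta^*)^{\otimes j}\big)_{j=1}^{p-1},\qquad \psi(x,v)=\Big(\tbinom{p-1}j(-v)^{p-1-j}\phi(x)^{\otimes j}\Big)_{j=1}^{p-1}.$$
For $\Theta$ in the box $\|\Theta\|_\infty\le B^{p-1}$, which contains $\Theta^*$, put
$$Q_\Theta(x,v)=-v^{p-1}+\langle\Theta,\psi(x,v)\rangle .$$
The binomial theorem gives $Q_{\Theta^*}(x,v)=(V(x)-v)^{p-1}$.

Define $W_\Theta(x)$ by the first of the following rules that applies.

- If $Q_\Theta(x,\bar V)\ge0$, take $\bar V$.
- If $Q_\Theta(x,-\bar V)\le0$, take $-\bar V$.
- Otherwise use bisection to find $v\in[-\bar V,\bar V]$ with $|Q_\Theta(x,v)|\le\iota$.

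In the first case $\delta_{W_\Theta}\le B+\gamma\bar V-\bar V=0$, and in the second case $\delta_{W_\Theta}\ge0$. So in all cases
$$Q_\Theta(X,W_\Theta(X))\,\ell(\delta_{W_\Theta})\le O(\iota). \tag{8}$$

Start from $\Theta_0=0$ and write $W_n=W_{\Theta_n}$. On each retained transition, update
$$\Theta_{n+1}=\operatorname{Proj}\big[\Theta_n+\eta\,\psi(X,W_n(X))\,\ell(\delta_{W_n})\big],\qquad\eta=\iota d^{1-p},$$
where the projection is onto the box. We have $\langle\Theta_n-\Theta^*,\psi\rangle=Q_{\Theta_n}-Q_{\Theta^*}$, and every coordinate of $\psi\,\ell$ is bounded by a constant. Thus (5) and (8) give
$$\mathbb E\|\Theta_{n+1}-\Theta^*\|_2^2\le\mathbb E\|\Theta_n-\Theta^*\|_2^2-2\eta c_1\,\mathbb E\,\mathbb E_q[(V-W_n)^p]+O(\eta\iota).$$

Sum this inequality over $\lceil\iota^{-2}d^{2(p-1)}\rceil$ steps, and use $\|\Theta^*\|_2^2=O(d^{p-1})$. A uniformly chosen iterate has expected error $\mathbb E\,\mathbb E_q[(V-W_n)^p]=O(\iota)$. Markov's inequality finishes the argument. Each step takes polynomial time.

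*Statistical queries.* Replace each coordinate of $\psi\,\ell$ by its stationary expectation, queried to tolerance $\iota d^{1-p}$ after rescaling by a constant. Since $\|\Theta_n-\Theta^*\|_1=O(d^{p-1})$, the resulting error contributes only $O(\eta\iota)$ to the last display. ∎

**Proof of Theorem 1.** Apply Lemma 7 with the smallest even $p\ge\max\{2,\,2\bar\sigma^2H/(1-\bar\sigma)\}$. This gives $\alpha_{\rm stat}\le1$ and the upper bound, which equals $2$ for linear losses.

For the lower bound, put $c=c_0/256$. There is nothing to prove if $c_0\sigma^2H<4$. Otherwise Lemma 1 gives a hidden $k\ge c_0\sigma^2H-2$. Lemmas 4 and 5 then give $\alpha\ge k/256-1/2\ge c\sigma^2H-1$.

This also proves divergence when $\sigma>0$. For nonlinear losses with $\sigma=0$, use Lemma 2 in place of Lemma 1. ∎

## C Omitted Proofs in Section 5

**Proof of Theorem 2.** Write the loss as $\ell(t)=t+(\kappa-1)t^+$, where $\kappa=\tau/(1-\tau)$. The second condition of Lemma 6, together with Lemma 7, gives $\alpha\le2\log\kappa/\log(1/\gamma)+2$.

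For the lower bound, take
$$K=\lfloor\tfrac12\log_2\kappa\rfloor,\qquad U(u)=u^2+\gamma/2,\qquad v_0=0,\qquad\zeta=\gamma/4 .$$
Let $\mathcal A$ be the set of values of $u$ in $[0,\zeta]$. For each $a\in\mathcal A$, choose $\xi_a\in[0,\gamma/K]$. Define a move that flips $K(1-a)/2$ coordinates at cost
$$a^2-\gamma+(1-\gamma)\gamma/2+\xi_a .$$
This cost is negative, and the TD error of the move is $\delta=\xi_a+a^2-u^2-\gamma(1-u'^2)$.

The new mean $u'$ is the normalized inner product of $y$ with a sign vector of mean $a$. Hence $\big||u|-a\big|\le1-|u'|$. Using $2a\le\gamma/2$, we obtain
$$\delta\le\xi_a-\tfrac\gamma2(1-|u'|).$$
If $|u'|<1$, then $1-|u'|\ge2/K$, so $\delta\le0$. If $|u'|=1$, then $|u|=a$ and $\delta=\xi_a$. Given $|u|=a$, the latter event has a probability $p_a\ge2^{-K}$.

Use each of these moves with probability $1/(2|\mathcal A|)$. With probability $1/2$, flip nothing and pay $-10-|\mathcal A|^{-1}\sum_a\xi_a$. All costs are negative, so condition (a) of Definition 2 holds. The residual is
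$$-N(u)+\frac{\kappa-1}{2|\mathcal A|}\sum_{a\in\mathcal A}p_a\xi_a\mathbf 1\{|u|=a\},$$
where $N(u)=-\mathbb E[\delta\mid u]$ lies in $[5,7]$ and does not depend on the $\xi_a$.

For large $\kappa$, we have $\kappa-1\ge16K^22^K/\gamma$. The coefficient of each indicator can then take any value in $[0,8]$. Put $r_0=-N\,\mathbf 1\{|u|>\zeta\}$. We can thus realize every residual $r_0+g$ with $g$ even, supported in $[-\zeta,\zeta]$, and $|g|\le1$.

Let $R^2=\zeta^2K$, and let $k$ be the largest even integer at most $10^{-4}R^2$. Since $\|r_0\|_2\le10e^{-R^2/4}$, Lemma 9 gives $|\mathcal Er_0|\le1/2$ for large $\kappa$. For small $\iota$, the choices $g=-\mathcal Er_0\pm\iota\,\mathcal EQ$, $Q\in\mathcal B$, give projected residuals $\pm\iota Q$. This proves (b). So a degree $k=\Omega(\gamma^2\log\kappa)$ is hidden, and Lemmas 4 and 5 apply. ∎

**Proof of Lemma 8.** Suppose first that $\rho$ does not have convex level sets. After a translation, there are bounded laws with
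$$\rho(\nu_1)=\rho(\nu_2)=0,\qquad \rho(\omega\nu_1+(1-\omega)\nu_2)=a\ne0 .$$
Take $N$ states and one constant feature. Let each next state be uniform and independent of the cost.

In the first model, every state has the mixed cost law, so $V\equiv Ha$. In the second, each state is independently assigned, once and for all, the law $\nu_1$ with probability $\omega$ and the law $\nu_2$ otherwise. Every assignment gives $V\equiv0$.

Averaged over assignments, the two trajectories have the same law until a state repeats. Distinguishing them therefore needs $\Omega(\sqrt N)$ transitions, and $N$ is arbitrary. The same conclusion holds for statistical queries: the expectation of any fixed query in the second model converges in probability, as $N\to\infty$, to its expectation in the first.

For the essential supremum, take one state. Compare the zero cost with a cost that equals $1$ with probability $1/N$ and $0$ otherwise. The values are $0$ and $H$, while the two cost laws become indistinguishable as $N\to\infty$. ∎
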